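# Commuting Regularizers for Abel Integral Models: a Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stability bounds of Chouzenoux, Della Valle and Pesquet for unfolded inversion of an Abel operator $T$ assume that $T^*T$ shares an eigenbasis with a differential regularizer. We ask when such a regularizer exists. If the order $a$ of $T$ is not an integer and its kernel is a smooth nonvanishing multiple of $(t-s)^{a-1}$, there is none, whatever the order or the boundary conditions of the regularizer. Weighting the signal and the data changes the answer. For $0<a<1$, we determine all weights with power behavior at the endpoints for which a regularizer exists. They form three families, present for every $a$, in which the least order of a commuting differential operator is 2, 4 and 6. There is also an exceptional series, present only for $a=k/(k+1)$, in which the least order is $2k$.

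## 1 Introduction

**Inverse problem.** We consider the recovery of $u\in\mathscr X=L^2(0,1)$ from a measurement of
$$Tu(t)=\int_0^t\ell(t,s)(t-s)^{a-1}u(s)\,ds,\qquad a>0.\tag{1}$$

**Neural network.** Chouzenoux, Della Valle and Pesquet [1] invert (1) by unfolding a forward-backward algorithm with Tikhonov penalty $\|Du\|^2$. The layers have weights $\mathbb 1-\lambda_nT^*T-\lambda_n\tau_nD^*D$. The Lipschitz and averagedness bounds of [1] are computed one eigenvector at a time, so they require $T^*T$ and $D^*D$ to have a common orthonormal eigenbasis. The sequel [2] keeps this assumption. For the Abel operator, [1] takes $D^*D$ to be a power of a Laplacian $B$ and uses its cosine eigenfunctions, both for $a=1$ and for $a=1/2$. This is exact for $a=1$, and it raises the following question.

*Which Abel operators have the same eigenfunctions as a differential regularizer?*

**Related works and contributions.** Explicit singular value decompositions of weighted fractional integrals are known in terms of classical orthogonal polynomials [3, 4]. Without weights, integer orders are treated in [5], and sharp asymptotics for a fractional problem are given in [6].

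Commuting integral and differential operators go back to Slepian and Pollak [7]. Bispectrality produces examples of higher order [8], and analytic convolution kernels commuting with a second-order operator are classified in [9]. The operator $T^*T$ is not a convolution, and we do not restrict the order.

Several of our tools are known. Conjugation by a fractional integral is the Euler transformation, developed systematically in [10]. It preserves Heun's equation [11], and Heun functions occur as singular functions of other kernels [12]. Our operators of orders 4 and 6 are special rank-one crystallographic Calogero–Moser Hamiltonians [13, 14]. The local conditions that we use to construct them come from these two works.

Our contributions are as follows.

1. For noninteger $a$ and smooth $\ell$ not vanishing on the diagonal, no differential regularizer satisfies the assumption (Proposition 3.1).
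2. For $0<a<1$, we classify the kernels $\ell(t,s)=\sqrt{w(t)\rho(s)}/\Gamma(a)$ for which one does, and we find the least order in each case (Proposition 3.2). This order is unbounded. To our knowledge, the classification and the families of order greater than 2 are new.
3. We list all the ways of meeting the assumption by weighting the data alone (Proposition 4.1).

**Outline.** Section 2 fixes the notation and gives a commutation criterion. Section 3 contains the main results and their proofs. Section 4 presents examples.

## 2 Notation

The space $\mathscr X$ is real, $\mathbb N=\{0,1,\dots\}$, $\partial=d/dt$, and $\dagger$ is the formal adjoint. The letters $\phi,\psi$ denote elements of $C_c^\infty(0,1)$. We set $K=T^*T$ and $[\mu]_l=\mu(\mu-1)\cdots(\mu-l+1)$.

**Definition 2.1.** Let $L$ be a differential operator of order $N\ge1$ with real coefficients in $C^\infty(0,1)$. It is *compatible* with $T$ if $\mathscr X$ has an orthonormal basis $(e_i)$ of eigenvectors of $K$ such that $Le_i=\lambda_ie_i$ in distributions on $(0,1)$, with $\lambda_i\in\mathbb R$.

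No boundary condition is imposed, and the coefficients may be singular at the endpoints. The assumption of [1] yields a compatible operator whenever $D^*D$ is a positive power of a differential operator. Conversely, if $L$ is compatible, one may take for $D$ the self-adjoint operator $\Lambda$ defined by $\Lambda e_i=\lambda_ie_i$.

**Lemma 2.2.** *If $L$ is compatible with $T$, then $L=L^\dagger$ and*
$$(\forall j\ge1)(\forall\phi,\psi)\qquad\langle K^jL\phi,\psi\rangle=\langle K^j\phi,L\psi\rangle.\tag{2}$$
*The converse holds if $T$ is compact and injective.*

**Proof.** Compatibility gives $\langle L^\dagger\phi,e_i\rangle=\lambda_i\langle\phi,e_i\rangle$, so $L^\dagger\phi=\Lambda\phi$. Hence $L=L^\dagger$ and (2) holds.

Conversely, the projector $\Pi$ onto an eigenspace of $K$ is a norm limit of polynomials in $K$. Thus (2) gives $L\Pi\phi=\Pi L\phi$. The eigenspace is finite dimensional, so it equals $\Pi C_c^\infty$. Therefore $L$ preserves it and is symmetric on it. □

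We use formal symbols $\sum_{j\ge0}c_j(t)\partial^{\nu-j}$, with the rules
$$\partial^\nu c=\sum_{i\ge0}\binom\nu i c^{(i)}\partial^{\nu-i},\qquad(\partial^\nu)^\dagger=e^{i\pi\nu}\partial^\nu.$$
They describe classical pseudodifferential operators at positive frequencies, and identities between operators imply the same identities between their symbols [15, Section 18.1]. We write
$$I_+f(t)=\frac1{\Gamma(a)}\int_0^t(t-s)^{a-1}f(s)\,ds,\qquad I_-=I_+^*.$$
The symbol of $I_+$ is $\partial^{-a}$, and that of $I_-$ is a constant multiple of it. In a local variable $x=\pm(t-c)$, we set $\theta=x\,d/dx$ and say that $x^kf(\theta)$ has *degree* $k$.

## 3 Existence of commuting regularizers

### 3.1 Smooth kernels

**Proposition 3.1.** *Let $a>0$ be noninteger. Let $\ell$ be $C^\infty$ on $\{0\le s\le t\le1\}$, with $\ell(t,t)\ne0$ for every $t\in[0,1]$. Then no differential operator is compatible with (1).*

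**Proof.** Suppose that $L=\sum_{j\le N}p_j\partial^j$ is compatible, so that $LK\phi=KL\phi$. The symbol of $T$ is $\Gamma(a)\sum_j\binom{-a}j\partial_s^j\ell(t,t)\partial^{-a-j}$. That of $K$ is therefore $\sum_ik_i\partial^{-2a-i}$, with $k_i\in C^\infty([0,1])$ and $k_0$ proportional to $\ell(t,t)^2$. The coefficient of $\partial^{j-2a-1}$ in the commutator gives
$$2ak_0p_j'+jk_0'p_j=\text{a combination of derivatives of }p_{j+1},\dots,p_N,\tag{3}$$
with coefficients smooth on $[0,1]$. By descending induction, all the $p_j$ are smooth on $[0,1]$. Moreover, $p_N(1)\ne0$.

The function $T\phi$ is smooth on $[0,1]$. Hence $K\phi=(1-t)^a\chi$, with $\chi$ smooth and $\chi(1)=\ell(1,1)T\phi(1)/a$. Choose $\phi$ with $T\phi(1)\neq0$. Since $[a]_N\ne0$, the function $LK\phi$ is equivalent at $t=1$ to a nonzero multiple of $(1-t)^{a-N}$. But $KL\phi=O((1-t)^a)$, a contradiction. □

For $\ell\equiv1$ and integer $a$, the operator $\partial^{2a}$ is compatible. The unweighted Abel operator thus satisfies the assumption of [1] exactly when $a$ is an integer. For $a=1/2$, the bounds of [1] describe the network implemented there, in which $T^*T$ is replaced by $B^{-1/2}$.

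### 3.2 Weighted kernels

From now on, $0<a<1$ and $T=\sqrt w\,I_+\sqrt\rho$. This is the Abel transform from $L^2(dt/\rho)$ to $L^2(w\,dt)$, written on $\mathscr X$. We assume that
$$\rho=t^{\alpha_0}(1-t)^{\alpha_1}\tilde\rho,\qquad w=t^{\beta_0}(1-t)^{\beta_1}\tilde w,$$
with $\tilde\rho,\tilde w$ smooth and positive on $[0,1]$, and that
$$\alpha_0>-1,\qquad\beta_1>-1,\qquad h_c:=2a+\alpha_c+\beta_c>0\quad(c=0,1).\tag{4}$$

Then $T$ is injective and compact. Indeed, the Hardy–Littlewood–Pólya inequality for homogeneous kernels shows that the parts $t<\varepsilon$ and $s>1-\varepsilon$ of the kernel have norms $O(\varepsilon^{h_0/2})$ and $O(\varepsilon^{h_1/2})$. The remaining part is compact.

Let $\gamma$ be an increasing Möbius bijection of $[0,1]$. Since $\gamma(t)-\gamma(s)=(t-s)\sqrt{\gamma'(t)\gamma'(s)}$, the unitary map $u\mapsto\sqrt{\gamma'}\,u\circ\gamma$ replaces the weights by $(\gamma')^a\rho\circ\gamma$ and $(\gamma')^aw\circ\gamma$. We call two pairs of weights *equivalent* if they are related in this way, up to constant factors. Such maps $\gamma$ act transitively on $(\mathbb R\cup\{\infty\})\setminus[0,1]$.

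**Proposition 3.2.** *Under (4), some differential operator is compatible with $T$ if and only if $(\rho,w)$ is equivalent to a pair in one of the following families.*

*Family I, with least order 2, consists of*
$$\rho=\sigma^{-a/2}e^{\Phi},\qquad w=\sigma^{-a/2}e^{-\Phi},\qquad\Phi'=r/\sigma.$$
*Here $\sigma$ and $r$ are real polynomials of degrees at most 4 and 2, and $\sigma$ is positive on $(0,1)$ with simple zeros at 0 and 1.*

*In the other families, $\tilde\rho=\tilde w=1$ and $h_c=2a/n_c$, with the following values.*

| Family | $\{n_0,n_1\}$ | Further conditions | Least order |
|---|---|---|---|
| II | $\{2,4\}$ or $\{4,4\}$ | none | 4 |
| III | $\{2,6\}$ | $\alpha_0+\alpha_1\in\{-2a,\,-4a/3,\,-2a/3\}$ | 6 |
| IV | $\{2,2k\}$, $k\ge4$ | $a=k/(k+1)$ and $\alpha_0+\alpha_1\in\{-2a,\,1-2a\}$ | $2k$ |

Each case contains pairs satisfying (4), obtained by taking $\alpha_0$ and $\beta_1$ large. The proof occupies the rest of this section.

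### 3.3 Preliminary results

Set
$$P=\rho^{1/2}L\rho^{-1/2},\qquad\mathcal K=\rho I_-wI_+,\qquad\mathbf K=\rho\,\partial^{-a}w\,\partial^{-a}.$$
The conditions of Lemma 2.2 become
$$P^\dagger=\rho^{-1}P\rho,\qquad P\mathcal K^j\phi=\mathcal K^jP\phi.\tag{5}$$
They imply $P\mathbf K=\mathbf KP$. As in (3), the leading coefficient of $P$ is then
$$p=C(\rho w)^{-N/(2a)},\qquad C\ne0.\tag{6}$$

Let $\widehat P=\partial^{-a}P\partial^a$. Let $\mathcal A$ be the algebra of differential operators $P$ for which $\widehat P$ is also a differential operator. We shall reduce the problem to the algebraic condition
$$P\in\mathcal A,\qquad P^\dagger=\rho^{-1}P\rho,\qquad\widehat P^\dagger=w\widehat Pw^{-1}.\tag{A}$$
Given the second relation, the third is equivalent to $P\mathbf K=\mathbf KP$.

Condition (A) is preserved by the reflection $t\mapsto1-t$ and by the exchange $(P,\rho,w)\mapsto(\widehat P^\dagger,w,\rho)$. It is also preserved by increasing Möbius maps $y=\gamma(t)$ onto any interval, after conjugating $P$ by $(\gamma')^{(a+1)/2}$. This follows from $\partial_y^{-a}=(\gamma')^{(a-1)/2}\partial_t^{-a}(\gamma')^{(a+1)/2}$.

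Let $g(\mu)=\Gamma(\mu+1)/\Gamma(\mu+1+a)$. From $\widehat\theta=\theta-a$ and $x=\partial_x^{-1}(\theta+1)$, we get, for $k\in\mathbb Z$ and rational $f$,
$$\widehat{x^kf(\theta)}=x^k\widehat f(\theta),\qquad\widehat f(\mu+a)=f(\mu)\,\frac{g(\mu+k)}{g(\mu)}.\tag{7}$$

**Lemma 3.3.** *The algebra $\mathcal A$ is generated by $\partial$, $\theta=t\partial$ and $t(\theta+1+a)$. Equivalently, it consists of the operators with polynomial coefficients which preserve $t^{-1-a}\mathbb R[[1/t]]$. If $P\in\mathcal A$, then $\widehat P$ preserves $t^{a-1}\mathbb R[[1/t]]$.*

**Proof.** For $P=\sum_{j\le N}p_j\partial^j$, the coefficient of $\partial^{-l}$ in $\widehat P$ is
$$\sum_j\binom{-a}{j+l}p_j^{(j+l)}.\tag{8}$$
Suppose that it vanishes for $1\le l\le N+1$, and differentiate it $N+1-l$ times. This gives a square linear system for the functions $p_j^{(j+N+1)}$. The system is invertible, because $(-1)^i\binom{-a}i$ is the $i$-th moment of the beta distribution with parameters $(a,1-a)$. Hence the $p_j$ are polynomials.

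Write $P=\sum_kt^kf_k(\theta)$. The terms with $k\le0$ are polynomials in $\partial$ and $\theta$. For $k\ge1$, (7) shows that $\widehat f_k$ is a polynomial if and only if $(\mu+1+a)\cdots(\mu+k+a)$ divides $f_k(\mu)$. In that case $(\mu+1-a)\cdots(\mu+k-a)$ divides $\widehat f_k(\mu)$. All the assertions follow. □

**Lemma 3.4.** *Let $P\in\mathcal A$ and $F\in C^\infty(0,1)$. Assume that, near 0, $F$ is a finite sum of terms $t^\mu\chi$ with $\chi$ smooth and $\mu>-1$ noninteger, and that $PF$ is integrable there. Then $I_+PF=\widehat PI_+F$. Under the corresponding assumptions on $G$ and $\widehat P^\dagger G$ at 1, we have $I_-\widehat P^\dagger G=P^\dagger I_-G$.*

**Proof.** Extend $I_+$ to all noninteger powers by $I_+t^\mu=g(\mu)t^{\mu+a}$. The identity holds on these powers by (7). On functions vanishing to high order at 0, it holds for the three generators by integration by parts, hence for $P$. By Taylor's formula, $F$ is a finite sum of functions of these two kinds. Since $PF$ is integrable, the extension agrees with the true integral on $PF$. The second assertion follows by reflection. □

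**Lemma 3.5.** *Let $P$ have order $N$ and commute with $\mathbf K$. Assume that its coefficients have Laurent expansions in a local variable $x$, and that $\rho$ and $w$ expand as $x^\alpha$ and $x^\beta$ times invertible power series. Assume that $h=2a+\alpha+\beta>0$, and set $b=a+\beta$. Then the part of $P$ of lowest degree is $x^{-\kappa}f(\theta)$, with $\kappa=Nh/(2a)$, $\deg f=N$, and*
$$\frac{f(\mu+h)}{f(\mu)}=\frac{[\mu+a]_\kappa\,[\mu+a+b]_\kappa}{[\mu]_\kappa\,[\mu+b]_\kappa}.\tag{9}$$

**Proof.** By (6), $p$ has order $N-Nh/(2a)$ at $x=0$. So the lowest degree $-\kappa$ satisfies $\kappa\ge Nh/(2a)>0$. The parts of lowest degree commute, and that of $\mathbf K$ is proportional to $x^\alpha\partial_x^{-a}x^\beta\partial_x^{-a}$. By (7) and $x^\beta\theta x^{-\beta}=\theta-\beta$, this commutation is equivalent to (9). The terms in $1/\mu$ in (9) give $h\deg f=2a\kappa$. Since $\deg f\le N$, the result follows. □

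We also need the action of $\mathcal K$ near an endpoint $c$. Let $x$ be the distance to $c$, and let $\chi$ be smooth. Taylor's formula and the beta integral give two rules.

- The Abel integral starting from $c$ maps $x^\nu\chi$, $\nu>-1$, to $x^{\nu+a}\tilde\chi$. It multiplies the $l$-th Taylor coefficient by $g(\nu+l)\neq0$. This rule can be differentiated in $\nu$.
- The Abel integral starting from the other endpoint maps $x^\nu\chi$, $\nu+a>0$, to a smooth function plus $x^{\nu+a}\tilde\chi$. The multiplier is $\Gamma(-\nu-l-a)/\Gamma(-\nu-l)$. If $\nu+a$ is an integer, there is an extra factor $\log x$, and the multipliers are nonzero.

Set $h=h_c$, and let $\mu_0=\alpha_0$ if $c=0$ and $\mu_0=h_1-a$ if $c=1$. At either endpoint, the two rules give $\mathcal K\phi=x^{\mu_0}\chi$ and, for $j\ge1$,
$$\mathcal K\big(x^{\mu_0+(j-1)h}\chi\big)=x^{\mu_0}\chi_1+x^{\mu_0+jh}\chi_2,\tag{10}$$
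with a factor $\log x$ in the last term if $jh$ is an integer. If $jh-a\notin\mathbb Z$, the Taylor series of $\chi_2$ is the image of that of $\chi$ by an invertible triangular map. If $jh=a$, the last term is absent.

Finally, in $\mathcal K\phi=x^{\mu_0}\chi$, any finite jet of $\chi$ at $c$ can be prescribed. For $c=1$, the derivatives of $I_+\phi$ at 1 are nonzero multiples of the pairings of $\phi$ with the independent functions $(1-s)^{a-1-l}$. For $c=0$, the derivatives of $I_-wI_+\phi$ at 0 are nonzero multiples of its pairings with $I_-(t^{a-1-l}w)$. These functions are independent because $I_-$ is injective.

### 3.4 Necessity of the conditions

In this subsection, $P$ has order $N\ge1$ and satisfies (5).

**Lemma 3.6.** *For $c=0,1$, the number $n_c=2a/h_c$ is an even integer dividing $N$. The coefficients of $P$ are smooth on $(0,1]$.*

**Proof.** Choose $N+1$ functions $\mathcal K\phi=x^{\mu_0}\chi$ such that the Wronskian of the functions $\chi$ does not vanish at $x=0$. By (5), $x^{-\mu_0}Px^{\mu_0}$ maps them to smooth functions, so its coefficients are smooth up to $x=0$. Hence $x^NP$ has smooth coefficients, and $h\le2a$ by (6). Let $\kappa$ and $f$ be given by Lemma 3.5. Let $J$ be the least integer with $Jh\ge1$, so that $1\le Jh<2$.

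*Claim. If $0\le j\le J$ and none of $h-a,\dots,jh-a$ is an integer, then $P$ preserves $x^{\mu_0+jh}\mathbb R[[x]]$.*

By (10), $\mathcal K^{j+1}\phi=\sum_{i\le j}x^{\mu_0+ih}\chi_i$, with a logarithm in the last term if $jh=1$. Any finite jet of $\chi_j$ can be prescribed. The exponents are distinct modulo 1, except when $jh=1$, in which case the logarithm singles out the last term. Comparing last terms in $P\mathcal K^{j+1}\phi=\mathcal K^{j+1}P\phi$ proves the claim. For such $j$, it follows that
$$f(\mu_0+jh+l)=0\qquad(0\le l<\kappa).\tag{11}$$

Suppose that $a/h$ is not an integer. Then $jh-a\in(-1,1)\setminus\{0\}$ for $1\le j<J$, and $Jh-a\in(0,2)$. There are two cases.

If $Jh-a=1$, then $h>a$ because $(J-1)h<1$, and $J\ge2$ because $h\le2a$. So (11) holds for $j=0,1$. It gives $2\kappa=Nh/a>N$ distinct roots of $f$, which is impossible.

Otherwise, (11) holds for $j=J$ and gives a root at least equal to $\mu_0+\kappa$. But a root of $f$ with maximal real part is a pole of (9), so it is at most $\kappa-1+\max(0,-b)$. This is less than $\mu_0+\kappa$, because (4) gives $\mu_0>-1$ and $\mu_0+b>-1$ at both endpoints. We again have a contradiction.

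Thus $n_c$ is an even integer, and it divides $N$ because $\kappa=N/n_c$. For $c=1$, the claim applies to $j=n_1/2-1$, for which $\mu_0+jh=0$. So $P$ preserves $\mathbb R[[x]]$, and its coefficients are smooth at 1. □

**Lemma 3.7.** *The operator $P$ satisfies (A).*

**Proof.** It remains to show that $P\in\mathcal A$. The operator $I_+$ is a bijection on the space of smooth functions on $(0,1]$ which vanish near 0. On this space, $Q=I_+PI_+^{-1}$ is given by
$$QF(t)=\sum_j\int_0^t\tilde p_j(t,s)F^{(j+1)}(s)\,ds,$$
$$\tilde p_j(t,s)=\frac{\sin\pi a}{\pi}\int_0^1p_j\big(s+v(t-s)\big)(1-v)^{a-1}v^{-a}\,dv.$$
Integration by parts gives $Q=Q_0+R$. Here $Q_0$ is a differential operator with coefficients smooth on $(0,1]$, and $R$ is a Volterra operator with kernel smooth for $0<s\le t\le1$. The symbol of $Q$ is $\widehat P$. Taking differential parts in $\widehat P^\dagger w=w\widehat P$ shows that $wQ_0$ is formally symmetric.

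For $F=I_+\phi$ and $G=I_+\psi$, (5) gives
$$\int_0^1w\,(G\,QF-F\,QG)\,dt=0.$$
The contribution of $Q_0$ vanishes when $F$ or $G$ vanishes to high order at 1. It is therefore a finite antisymmetric sum $\sum B_{ij}F^{(i)}(1)G^{(j)}(1)$. The contribution of $R$ is $\iint S(t,s)F(s)G(t)\,ds\,dt$, where $S$ is antisymmetric and equals $w(t)R(t,s)$ for $s<t$. Since $\phi$ and $\psi$ are arbitrary,
$$(I_-\otimes I_-)S(t,s)=-\sum B_{ij}c_ic_j(1-s)^{a-1-i}(1-t)^{a-1-j},\qquad c_i=\frac{[a-1]_i}{\Gamma(a)}\ne0.$$
As $\beta_1>-1$, the function $S$ is integrable on every square $[\varepsilon,1]^2$, and so is the left-hand side. This forces $B_{ij}=0$ for $(i,j)\ne(0,0)$. Antisymmetry gives $B_{00}=0$. By injectivity of $I_-\otimes I_-$, we get $S=0$. Hence $\widehat P=Q_0$. □

By Lemma 3.3, $p$ is a polynomial of degree at most $2N$. An equivalence replaces it by a multiple of $(\gamma')^{-N}p\circ\gamma$, so we may assume that $\deg p=2N$. The part of $P$ of highest degree is then a multiple of $(t(\theta+1+a))^N$, whence $p_{N-1}/p\sim N(N+a)/t$. The coefficient of $\partial^{N-1}$ in $P^\dagger=\rho^{-1}P\rho$ gives
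$$\frac{\rho'}\rho=\frac{p'}p-\frac{2p_{N-1}}{Np}=-\frac{2a}t+O(t^{-2})\qquad(t\to\infty).\tag{12}$$
The endpoint $c$ is a zero of $p$ of multiplicity $N(1-1/n_c)$. The other zeros thus have total multiplicity $N(1/n_0+1/n_1)\le N$.

**Lemma 3.8.** *Let $c\in\mathbb C\setminus\{0,1\}$ be a zero of $p$ of multiplicity $m$, and let $d\ge0$ be the order of the pole of $\rho'/\rho$ at $c$. Then $m\ge\max(d,1)N/2$.*

*If $m<N$, let $\alpha$ and $\beta$ be the residues of $\rho'/\rho$ and $w'/w$, and let $h=2a(1-m/N)$. Then either $a/h$ is an integer or, up to exchanging $\alpha$ and $\beta$,*
$$\beta=-ih,\qquad\alpha=-e-jh,\qquad2a-e=(i+j+1)h,\tag{13}$$
*for some $i,j\in\mathbb N$ and $e\in\{0,1\}$.*

**Proof.** Set $x=t-c$. The coefficients of $\mathbf K$ are $\rho w$ times rational functions, so $P\mathbf K=\mathbf KP$ continues analytically to a neighborhood of $c$.

*Case $d\ge2$.* We have $w'/w\sim\eta x^{-d}$ with $\eta\ne0$. Write $\xi$ for $\partial$ in symbols, and give $x^i\xi^j$ the weight $dj-i$. The part of $\mathbf K$ of top weight is proportional to $H^{-a}$, where
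$$H=x^{2m/N}\xi(\xi+\eta x^{-d}).$$
The weight of $H$ is $2(d-m/N)>0$. The $i$-th term in the composition formula lowers the weight by $i(d-1)$. Hence the part $\Sigma$ of $P$ of top weight has zero Poisson bracket with $H$.

Both functions are weighted homogeneous, so $\Sigma$ is proportional to $H^\lambda$, where $\lambda$ is the ratio of their weights. The term $x^m\xi^N$ of $P$ shows that $\lambda\ge N/2$. The degree of $\Sigma$ in $\xi$ shows that $\lambda\le N/2$. Thus $x^m\xi^{N/2}(\xi+\eta x^{-d})^{N/2}$ is a polynomial, and $m\ge dN/2$.

*Case $d\le1$.* We may assume that $m<N$. By (6), $h=2a+\alpha+\beta$, so Lemma 3.5 applies. Using the exchange symmetry of (A), we may assume that $\operatorname{Re}\beta\ge\operatorname{Re}\alpha$. Then $\operatorname{Re}b\ge h/2>0$.

Let $z(\mu)$ be the multiplicity of $\mu$ as a root of $f$. For $0\le l<\kappa$, let $z_+$ count the points $l-a$ and $l-a-b$, and let $z_-$ count the points $l$ and $l-b$. By (9),
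$$z(\mu)=\sum_{i\ge0}(z_--z_+)(\mu+ih)=\sum_{j\ge0}(z_+-z_-)\big(\mu-(j+1)h\big).$$
Assume that $a/h$ is not an integer.

Take $\mu=\kappa-1-a$ in the first sum. Since $z(\mu)\ge0$ and $z_+(\mu)\ge1$, some point $\mu+ih$ is counted by $z_-$. Because $a<1$, it is $\kappa-1$ or $\kappa-1-b$, and the first is excluded. Hence $a-b=ih$, and $0<b\le a$.

Take $\mu=0$ in the second sum. Since $P$ has polynomial coefficients, $f(0)=0$. So some point $-(j+1)h$ is counted by $z_+$. It is not $-a$, and $a+b<2$. Hence $a+b=e+(j+1)h$ with $e\in\{0,1\}$. This proves (13).

It remains to check that $h\le a$, which means $m\ge N/2$. This is clear if $a/h$ is an integer. If $e=1$, then $h\le2a-1<a$. If $e=0$, then $m>0$ forces $i+j+1\ge2$. □

**Proof of necessity in Proposition 3.2.** Suppose first that $n_0=n_1=2$. By Lemma 3.8, the other zeros of $p$ are either two points with $m=N/2$ and $d\le1$, or one point with $m=N$ and $d\le2$. Thus $p$ is proportional to $\sigma^{N/2}$ for a real quartic $\sigma$, and $r=\sigma\rho'/\rho+a\sigma'/2$ is a polynomial. By (12), $\deg r\le2$. Together with (6), this gives Family I.

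Otherwise, the other zeros have total multiplicity less than $N$. By Lemma 3.8, there is exactly one of them. It is real, it has $d\le1$, and $1/n_0+1/n_1\ge1/2$. So $\{n_0,n_1\}$ is $\{4,4\}$ or $\{2,n\}$ with $n\geq4$. By (12), the exponent of $\rho$ at the third zero is $\alpha=-2a-\alpha_0-\alpha_1$. An equivalence sending this zero to infinity makes $\tilde\rho$ and $\tilde w$ constant. The cases $\{4,4\}$ and $\{2,4\}$ give Family II.

For $\{2,n\}$ with $n\ge6$, the third zero has
$$\frac h{2a}=\frac12-\frac1n\in\Big[\frac13,\frac12\Big).$$
So $a/h$ is not an integer, and (13) holds.

- If $e=0$, then $i+j+1=3$ and $n=6$. Hence $\alpha\in\{0,-2a/3,-4a/3\}$, which is Family III.
- If $e=1$, then $h/(2a)<1/(2(i+j+1))$, so $i=j=0$. Hence $a=n/(n+2)$ and $\alpha\in\{0,-1\}$. This is Family IV if $n\ge8$, and a case of Family III if $n=6$.

Finally, $n_0$ and $n_1$ divide $N$. So $N$ is at least the order stated in the proposition. □

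### 3.5 Sufficiency of the conditions

We first solve (A) in each family, with the stated order. We then show that the solutions satisfy (5).

**Family I.** Set
$$P=\sigma\partial^2+\Big(\big(1+\tfrac a2\big)\sigma'-r\Big)\partial+(1+a)\Big(\tfrac{2+a}{12}\sigma''-\tfrac12r'\Big).\tag{14}$$
Substitution shows that (8) vanishes for $l=1,2$. For $l\ge3$, it vanishes because of the degrees. The operator $\widehat P$ is given by (14) with $a$ replaced by $-a$. The first-order coefficients of $P$ and $\widehat P$ are $\sigma'-\sigma\rho'/\rho$ and $\sigma'+\sigma w'/w$. This proves (A).

**Families II and III.** Use an equivalence to move the point at infinity to $-1$. Then
$$\rho=\prod_c|t-c|^{\alpha_c},\qquad w=\prod_c|t-c|^{\beta_c},\qquad c\in\{0,1,-1\},$$
with $\sum\alpha_c=\sum\beta_c=-2a$ and $h_c=2a+\alpha_c+\beta_c=2a/n_c$. The triple $(n_c)$ is a permutation of $(2,4,4)$ or $(2,3,6)$. Let $N=\max n_c$.

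To each point, we attach a list $E$ of $n$ numbers, dropping the index $c$.

- If $n$ is even, $E$ consists of $-jh$ and $\alpha+jh$, for $0\le j<n/2$.
- If $n=3$, then $\alpha=-jh$ with $j\in\{0,1,2\}$. The list $E$ consists of $-ih$ for $0\le i\le j$, and of $ih-a$ for $1\le i\le2-j$.

Let $\widehat E$ be obtained by keeping one entry 0 and adding $a$ to all the others. In both cases, one checks that
$$E=\alpha-E,\qquad\widehat E=-\beta-\widehat E.\tag{15}$$

Let $\mathcal S(E)$ be the space of differential operators $\sum_kx^kf_k(\theta)$ over $\mathbb R((x))$ such that $\prod_{e\in E}[\theta-e]_l$ divides $f_{-l}$ for all $l\ge1$. It is stable under multiplication by power series on either side, and
$$\mathcal S(E)^\dagger=\mathcal S(-E),\qquad x^\alpha\mathcal S(E)x^{-\alpha}=\mathcal S(E+\alpha).$$
The leading coefficients of its elements of order $j$ are exactly the nonzero series $O(x^{j-\lfloor j/n\rfloor})$.

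Let $\mathcal R$ be the space of differential operators which preserve $t^{-1-a}\mathbb R[[1/t]]$ and have rational coefficients with poles only at the three points. The leading coefficients of its elements of order $j$ are exactly the nonzero rational functions $O(t^{2j})$ with such poles. The involution $X\mapsto\rho X^\dagger\rho^{-1}$ preserves $\mathcal R$ because $\sum\alpha_c=-2a$. It preserves each $\mathcal S(E_c)$ by (15). Invariant operators have even order, and averaging an operator of even order with its image does not change its leading coefficient.

Start with invariant operators $P\in\mathcal R$ and $S_c\in\mathcal S(E_c)$ of order $N$, all with leading coefficient $\prod_c(t-c)^{N-N/n_c}$. Suppose that all the differences $P-S_c$ have order at most $j$, with $j<N$ even. Let $\delta_c$ be their coefficients of order $j$. For both triples,
$$\sum_c\big(j-\lfloor j/n_c\rfloor\big)\le2j+1.$$
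By Hermite interpolation, there is thus a rational function $\delta=O(t^{2j})$, with poles only at the three points, such that $\delta-\delta_c=O(x^{j-\lfloor j/n_c\rfloor})$ at each of them. Subtract from $P$ an invariant element of $\mathcal R$ of order $j$ with leading coefficient $\delta$. Add to $S_c$ an invariant element of $\mathcal S(E_c)$ of order $j$ with leading coefficient $\delta_c-\delta$. The differences now have order at most $j-2$.

After the step $j=0$, the operator $P$ belongs to every $\mathcal S(E_c)$. Since $0\in E_c$, its coefficients are polynomials, and $P\in\mathcal A$ by Lemma 3.3. All the steps can be carried out polynomially in the free exponents.

By (7), $\widehat P\in\mathcal S(\widehat E_c)$. By (15), the operator $\Delta=\widehat P-w^{-1}\widehat P^\dagger w$ also belongs to these spaces. It preserves $t^{a-1}\mathbb R[[1/t]]$ and has order $j<N$. If $j>0$, its leading coefficient is a polynomial of degree at most $2j$ with at least $\sum_c(j-\lfloor j/n_c\rfloor)>2j$ zeros, which is impossible. So $\Delta$ is a constant. Since $w^{-1}\Delta^\dagger w=-\Delta$, it is zero. This proves (A).

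**Family IV.** By reflection and exchange, it suffices to treat $(n_0,n_1)=(2,2k)$ and $\alpha_0+\alpha_1=1-2a$. Set $\alpha=\alpha_0$. In the variable $y=t/(1-t)$, the weights are $y^\alpha(1+y)^{-1}$ and $y^{-a-\alpha}$. With $\partial=d/dy$ and $\theta=y\partial$, we have
$$\mathbf K=(1+y)^{-1}\mathbf K_0,\qquad\mathbf K_0=y^\alpha\partial^{-a}y^{-a-\alpha}\partial^{-a}.$$
The Bessel operator $\mathcal B=\partial(\theta-\alpha)=y^{-1}\theta(\theta-\alpha)$ satisfies (9) with $\kappa=1$, $h=a$ and $b=-\alpha$. So it commutes with $\mathbf K_0$.

Set $Z=\mathcal B\mathbf K_0$ and $\epsilon=1-a=1/(k+1)$. Then $\theta Z=Z(\theta-\epsilon)$. The symbol $Z^{k+1}\mathcal B^{-1}$ has degree 0 and leading term 1, so it is a series in $\theta^{-1}$. As it commutes with $\mathcal B$, it is invariant under $\theta\mapsto\theta+1$, and hence equals 1. Thus $Z^{k+1}=\mathcal B$ and $\mathbf K_0^{-1}=Z^k$. Since $\mathcal By=\omega(\theta)$, with $\omega(\theta)=(\theta+1)(\theta+1-\alpha)$, we obtain
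$$\mathbf K^{-1}=Z^k+Z^{-1}\omega(\theta).$$

Define $P=\mathbf K^{-(k+1)}$ and expand this power. A word containing the factor $Z^k$ exactly $j$ times equals $Z^{(k+1)(j-1)}=\mathcal B^{j-1}$ times a polynomial in $\theta$. For $j\ge1$, it therefore belongs to $\mathcal A$. The only word with $j=0$ is
$$\mathcal B^{-1}\prod_{l=0}^k\omega(\theta+l\epsilon)=y\prod_{l=1}^k\omega(\theta+l\epsilon).$$
It contains the factor $\theta+1+k\epsilon=\theta+1+a$, so it belongs to $\mathcal A$ as well.

Hence $P\in\mathcal A$. It has order $2a(k+1)=2k$, it is polynomial in $\alpha$, and it commutes with $\mathbf K$. Since $\mathbf K^\dagger$ is proportional to $\rho^{-1}\mathbf K\rho$, the operator $P^\dagger$ is proportional to $\rho^{-1}P\rho$. The factor is 1 because the order is even. This proves (A).

**Conclusion of the proof.** In every family, $n_c=2a/h_c$ is even for $c=0,1$. Assume first that
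$$\alpha_0+jh_0\notin\mathbb Z\quad(0\le j<n_0/2),\qquad\beta_1+jh_1\notin\mathbb Z\quad(0\le j<n_1/2).\tag{16}$$
Let $F=\mathcal K^i\phi$ and $G=wI_+F$. The expansion (10) stops when $jh=a$. So the only exponents of $F$ at 0, and of $G$ at 1, are those listed in (16).

Suppose that $PF=\mathcal K^iP\phi$, which is true for $i=0$. Then $PF$ is integrable near 0. Lemma 3.4 and (A) give
$$\widehat P^\dagger G=w\widehat PI_+F=wI_+PF,$$
and this function is integrable near 1. Applying Lemma 3.4 again,
$$P\mathcal KF=\rho P^\dagger I_-G=\rho I_-\widehat P^\dagger G=\mathcal KPF.$$
By induction, (5) holds, and so does (2).

To remove (16), replace the weights by $(\rho e^{\varepsilon\Psi},we^{-\varepsilon\Psi})$, where $\Psi'=1/\sigma$ in Family I and $\Psi=\log(t/(1-t))$ otherwise. These weights stay in the family and satisfy (16) for small $\varepsilon\neq0$. The coefficients of $P$ depend continuously on $\varepsilon$. The kernels of $T$ are dominated by a kernel with slightly smaller exponents that still satisfy (4). Hence $T$ and $T^*$ converge strongly as $\varepsilon\to0$, and (2) passes to the limit. By Lemma 2.2, $L=\rho^{-1/2}P\rho^{1/2}$ is compatible with $T$. □

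**Remark 3.9.** In Families II–IV, the Schwarz–Christoffel map $\int(\rho w)^{1/(2a)}dt$ sends the upper half-plane onto a triangle with angles $\pi/n_0$ and $\pi/n_1$. Families II and III give the two right triangles that tile the plane by reflections. The triangles of Family IV do not tile in this way, and each occurs for a single value of $a$.

## 4 Examples

### 4.1 Weighting the data

The choice $\rho\equiv1$ keeps the signal norm of [1] and changes only the data-fidelity term.

**Proposition 4.1.** *Let $\rho\equiv1$ and assume (4). A compatible operator exists if and only if, up to a constant factor, $w$ is one of*
$$\big(t(1-t)(1+st)\big)^{-a}\quad(s>-1),$$
$$t^{-3a/2}(1-t)^{-a},\qquad t^{-a}(1-t)^{-3a/2},\qquad\big(t(1-t)\big)^{-3a/2}.$$
*The least order is 2 for the first weight and 4 for the other three.*

**Proof.** Family I is stable under equivalence, with $\sigma$ and $r$ replaced by $(\gamma')^{-2}\sigma\circ\gamma$ and $(\gamma')^{-1}r\circ\gamma$. In this family, $\rho$ is constant exactly when $r=a\sigma'/2$, which requires $\deg\sigma\le3$.

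In the other families, an equivalent weight $\rho$ is proportional to $t^{\alpha_0}(1-t)^{\alpha_1}(1+st)^{-2a-\alpha_0-\alpha_1}$ for some $s>-1$. It is constant only if $\alpha_0=\alpha_1=s=0$. This leaves the three cases of Family II. □

For the first weight, (14) becomes
$$L=\partial\sigma\partial+\tfrac{1-a^2}6\sigma'',\qquad\sigma=t(1-t)(1+st).$$
For $s=0$, the singular functions are the Legendre polynomials, a classical case. For $s\ne0$, they solve a Heun equation.

For the last weight, (4) requires $a<2/3$. With $v=t(1-t)$, the construction of Section 3.5 gives
$$L=\partial^2v^3\partial^2+(4-a^2)\Big(\partial\big(\tfrac14v-2v^2\big)\partial+(1-a^2)v\Big).$$

All four weights are allowed for $a=1/2$, the fractional order tested in [1]. With any of them and $D=\Lambda$, the weight operators of the network are exactly diagonal on the common eigenfunctions, as the bounds of [1, 2] require.

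### 4.2 An exceptional order

Take
$$a=\tfrac45,\qquad\rho=(1-t)^{-3/5},\qquad w=\big(t(1-t)\big)^{-4/5}.$$
Then $h_0=4/5$ and $h_1=1/5$, so this pair belongs to Family IV with $k=4$. The eigenfunctions of $T^*T$ solve a differential eigenvalue equation of order 8, and no operator of lower order is compatible with $T$. If $a$ is perturbed, no pair of weights with $(n_0,n_1)=(2,8)$ admits a compatible operator of any order.

## 5 Conclusion

The commutation assumption behind the stability analysis of [1] fails for Abel operators of noninteger order with a smooth factor $\ell$ that does not vanish on the diagonal. For $0<a<1$, suitable weights restore it, and Proposition 3.2 lists all such weights with power behavior at the endpoints. The list contains commuting operators of every even least order.

The classification does not cover $a>1$, weights with exponential behavior at an endpoint, or singular factors $\ell$ that are not products. We have not tested how the new weights affect the reconstruction quality of a trained network.
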